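# Exact loss asymptotics beyond linearization: symmetric shallow ReLU networks on flat and round discontinuities

Claude

*Autonomous unpublished manuscript*

## Abstract

For a ReLU network trained on a discontinuous target, linearized theory predicts $L(t)\sim Ct^{-\xi}$ with $\xi=\frac1{d+1}$, whatever the shape of the discontinuity. We prove asymptotics of this form for the full nonlinear gradient flow and find different exponents. We train both layers of a shallow network on the population square loss, with a smooth positive even density on the sphere $S^d$ and an even network output. Equivalently, we train an absolute-value network with biases on heavy-tailed data in $\mathbb R^d$.

If the target is a discontinuous finite sum of jumps and kinks across hyperplanes, then $\xi=\frac12$ in every dimension, at finite or infinite width. If the target is the indicator of a ball, $d$ is odd, and the data and the infinitely wide network are radial, then $\xi=\frac2{d+3}$. These laws hold for every trajectory with the stated symmetry whose loss falls below a width-independent threshold. Symmetric Gaussian initialization of sufficiently large scale reaches this threshold, with high probability at large finite width. For $d=1$ and targets whose singularities are all jumps, we also find $C$ explicitly.

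## 1 Introduction

A quantitative theory of training should predict the loss curve of a network. Velikanov and Yarotsky [1] proposed such a prediction for wide networks and smoothly distributed data:

$$L(t)\sim Ct^{-\xi}.\tag{1}$$

Their exponent depends only on the dimension and on the smoothness of the activation and the target. For ReLU and a target that jumps across a smooth hypersurface, it equals $\frac1{d+1}$.

The derivation replaces the network by its linearization. However, no finite weight vector represents a discontinuous target. The weights must diverge for the loss to vanish, so there is no minimum around which to linearize. This leaves open whether the network itself obeys a law of the form (1), and with which exponent.

In the present work we settle this question for two classes of targets, for shallow ReLU networks with even output and even data on the sphere. The *flat* targets jump across finitely many hyperplanes. The *round* targets correspond to indicators of balls in odd dimension, and for them we also require axial symmetry of the data and the network. We prove (1) for every symmetric trajectory that enters a fixed sublevel set of the loss. We also show that wide networks with a large enough symmetric Gaussian initialization enter it. The exponents are as follows.

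| Target | Linearized theory [1] | Feature-learning model [2] | Proved here |
|---|---|---|---|
| Flat, any $d$ | $1/(d+1)$ | $2/(d+2)$ | $1/2$ |
| Round, odd $d$ | $1/(d+1)$ | $2/(d+2)$ | $2/(d+3)$ |

Thus nonlinear training removes the dimension from the exponent for flat boundaries. It also separates targets of equal smoothness: for odd $d\ge3$, the two exponents lie on opposite sides of the prediction of [2]. The flat result covers large finite networks in the neural tangent kernel (NTK) parametrization. For these networks and $d\geq 2$, the kernel law can therefore only be a transient.

We obtain (1) from a gradient inequality that is uniform in the width and has an asymptotically sharp constant. The sharp constant makes a product of powers of the loss and the weight norm almost monotone, and the limit of this product determines $C$.

We also briefly consider general curved boundaries and Gaussian process targets. For these we prove only upper limits on the exponent, but without symmetry assumptions on the network.

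## 2 Related work

Besides its NTK results, [1] argues that the same exponents apply in the mean field (MF) regime, by linearizing at a limiting distribution of neurons. Bordelon, Atanasov and Pehlevan [2] study a solvable two-layer linear model in which feature learning changes a kernel exponent $\beta<1$ to $2\beta/(1+\beta)$. The table applies this formula to $\beta=\frac1{d+1}$.

For nonlinear MF training, Chizat and Bach [3] prove that convergent trajectories reach global minima under suitable assumptions, without rates. Chizat, Colombo, Colombo and Fernández-Real [4] obtain local polynomial upper bounds for ReLU networks on the sphere. They use the same reduction to even functions as we do. Their targets have a regular positive density of neurons, whereas ours are not represented by any measure.

The closest result in method is due to Zhou, Ge and Jin [5]. For a finite teacher with absolute-value activation and positive output weights, they prove $\|\nabla L\|\ge cL$ below a width-independent threshold. We take two ideas from them: locating neurons with test functions, and treating neurons near the target differently from distant ones, which are shrunk. In our problem the weights have both signs and diverge, and the exact constant in the inequality is needed.

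For rough targets, Wojtowytsch and E [6] derive lower bounds on the loss from the slow growth of the weight norm; see also [7]. Section 6 uses their argument. Gallon, Jentzen and Lindner [8] prove that low-loss trajectories diverge for a univariate step target. We are not aware of an earlier proof of (1) for a fully trained ReLU network with square loss and a discontinuous target.

Our monotonicity argument is analogous to the monotonicity of the smoothed margin found by Lyu and Li [9]. The description of ReLU networks by spherical harmonics and Radon transforms follows [10, 11]. The initial phase is handled by a standard lazy training argument [12, 13]. The main estimate uses the positive commutator method of spectral theory.

## 3 Asymptotic evolution of the loss and the weights

Let $S=S^d\subset\mathbb R^{d+1}$, and let $\mu$ be a smooth, positive, even density on $S$. Neurons are indexed by a space with a finite measure $p$. The weights are $\mathbf W=(a,w)\in L^2(p;\mathbb R\times\mathbb R^{d+1})$. For a target $f$, put

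$$\tilde f(x)=\int a\,(w\cdot x)_+\,dp,\qquad r=f-\tilde f,\qquad L=\frac12\int_S r^2\mu\,dx .$$

In terms of the potential $V(w)=\int_S r(x)(w\cdot x)_+\mu(x)\,dx$, the gradient flow $\dot{\mathbf W}=-\nabla L$ reads

$$\dot a=V(w),\qquad \dot w=a\nabla V(w),\tag{2}$$

with the convention $\nabla V(0)=0$. A *trajectory* is a locally absolutely continuous curve in $L^2(p)$ that satisfies (2) for almost every $t\ge0$. We do not need uniqueness. Write $R=\|\mathbf W\|$ and $G=\|\nabla L\|$. Every trajectory satisfies

$$\dot L=-G^2,\qquad |\dot R|\le G\tag{3}$$

almost everywhere; see Section A of the supplementary material (SM).

In [1], the law (1) follows from power laws for the eigenvalues and the expansion coefficients. Here their role is played by two inequalities:

$$R^2L^k\ge c,\tag{4}$$

$$RG\ge\frac2k\,(1-KL^\sigma)\,L.\tag{5}$$

To see where they come from, suppose that resolving a jump to width $\eta$ leaves a loss of order $\eta$ and costs $R^2\propto\eta^{-k}$. Along such a family of networks $R^2L^k$ is constant and $R\,|dL/dR|=\frac2kL$. Inequality (5) says that every network of small loss can descend almost this fast.

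**Theorem 1.** *Let $k,c,K,\sigma>0$. Suppose that a trajectory has $KL(t_0)^\sigma\le\frac12$ and satisfies (4) and (5) for $t\ge t_0$. Then $R^2L^k$ converges to some $\kappa\in(0,\infty)$, and*

$$L(t)\sim\Big(\frac{k^2\kappa}{4(k+1)\,t}\Big)^{\frac1{k+1}},\qquad R(t)^2\sim\frac{4(k+1)}{k^2}\,tL(t).\tag{6}$$

The proof is in Section B.

## 4 Background

### 4.1 Even networks

The output $\tilde f$ is even whenever the distribution of neurons is invariant under $w\mapsto-w$. In that case $\tilde f(x)=\frac12\int a|w\cdot x|\,dp$.

Extend $f$ and $\tilde f$ homogeneously with degree one and evaluate them at $(1,z)$, $z\in\mathbb R^d$. We call this the *affine chart*. There, an even network is a network with biases and activation $\frac12|\cdot|$. For an even target, $L$ is its square loss with respect to the density

$$2\mu\Big(\frac{(1,z)}{\sqrt{1+|z|^2}}\Big)(1+|z|^2)^{-\frac{d+3}2}.$$

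An example is any finite Gaussian mixture plus an arbitrarily small positive multiple of $(1+|z|^2)^{-(d+3)/2}$.

We define *symmetric Gaussian initialization of scale $\Lambda$ and width $N$* as follows. For finite even $N$, the measure $p$ gives mass $\Lambda/N$ to each neuron, and the neurons form pairs $(a_i,\pm w_i)$ with independent standard Gaussian $(a_i,w_i)$. For $N=\infty$, the distribution of neurons is $\Lambda$ times the standard Gaussian measure.

At finite width, (2) is the ordinary gradient flow sped up by the factor $N/\Lambda$. Fixed $\Lambda$ is the MF parametrization, and $\Lambda=\sqrt N$ is the NTK parametrization. Section A constructs trajectories that keep the symmetries shared by the initialization, the data and the target.

### 4.2 The cosine transform

Let $T\varphi(x)=\frac12\int_S|u\cdot x|\varphi(u)\,du$. On spherical harmonics of even degree $j$, this operator is multiplication by

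$$c_d(-1)^{j/2}\,\frac{\Gamma(\frac{j-1}2)}{\Gamma(\frac{j+d+2}2)},\qquad c_d\ne0$$

(see [10, 14]). Hence, on even distributions, $T$ is an isomorphism of Sobolev spaces $H^q\to H^{q+s}$ for every $q$, where

$$s=\frac{d+3}2.$$

Let $\mathsf N$ be the first-order operator that multiplies harmonics of degree $j$ by $j$. On even functions $T=U\tau(\mathsf N)$, where $U=e^{i\pi\mathsf N/2}=U^{-1}$ and $\tau$ is a classical elliptic symbol of order $-s$. By Egorov's theorem, conjugation by $U$ preserves classical pseudodifferential operators and their orders [15]. Therefore

$$P=(T\mu T)^{-1}=\tau(\mathsf N)^{-1}\,U\mu^{-1}U^{-1}\,\tau(\mathsf N)^{-1}$$

is a positive, symmetric, classical pseudodifferential operator of order $2s$ on $S/\{\pm1\}$. For even functions of $u$ we use the norm

$$\|F\|^2=\langle PF,F\rangle=\int_S\mu^{-1}(T^{-1}F)^2\,dx\asymp\|F\|_{H^s}^2 .$$

Let $\nu$ and $m$ be the images of $a|w|\,p$ and $|a||w|\,p$ under the map $u=\pm w/|w|$. Then $|\nu|\le m$, and $m$ has total mass at most $R^2/2$. If the network and the target are even, then $\tilde f=T\nu$ and $f=T\nu_*$ for a distribution $\nu_*$. Since $V=T(\mu r)$,

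$$PV=\rho:=\nu_*-\nu,\qquad \|V\|^2=2L.\tag{7}$$

With $\nabla_S$ the spherical gradient, we have

$$G^2=\int_{w\ne0}\big[(a^2+|w|^2)V(u)^2+a^2|\nabla_SV(u)|^2\big]\,dp .$$

So the Cauchy–Schwarz inequality gives, for any function $\alpha$ and vector field $\beta$,

$$\int\big(|\alpha||V|+|\beta||\nabla_SV|\big)\,dm\le\frac{RG}2\,\sup\sqrt{\alpha^2+4|\beta|^2}.\tag{8}$$

## 5 Asymptotic analysis of nonlinear training

### 5.1 The targets and the gradient inequality

**Scenario 1: flat discontinuities.** Let $d\ge1$ and let $f$ be a finite sum

$$f(x)=\sum_i\operatorname{sign}(u_i\cdot x)\;v_i\cdot x,$$

with pairwise nonparallel $u_i\in S$ and nonzero $v_i\in\mathbb R^{d+1}$. A term is a *kink* if $v_i$ is parallel to $u_i$, and a *jump* otherwise. We require at least one jump. In the affine chart this class contains indicators of half-spaces and slabs. For $d=1$ it contains all discontinuous piecewise affine functions with finitely many pieces. We call a network *admissible* if $\tilde f$ is even, and set $k=1$.

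**Scenario 2: round discontinuities.** Let $d\ge3$ be odd, write $x=(x_0,x')$, and let $\mu$ depend only on $|x_0|$. Let $f$ be a nonempty finite sum

$$f(x)=\sum_i c_i\,|x_0|\,\mathbf 1\{|x'|<\varrho_i|x_0|\},$$

with distinct $\varrho_i>0$ and $c_i\ne0$. In the affine chart this is a combination of indicators of concentric balls. We call a network *admissible* if $\tilde f$ depends only on $|x_0|$, and set $k=\frac{d+1}2$.

**Theorem 2.** *In both scenarios there are $L_*,c,K,\sigma>0$, depending only on $d,\mu,f$, such that $KL_*^\sigma\le\frac12$ and every admissible network with $L<L_*$ satisfies (4) and (5).*

The constants do not depend on the width or on the size of the weights. The proof is in Section C, and we describe the idea here.

In both scenarios, the jumps of $\nu_*$ are derivatives of order $k$ concentrated on finitely many points or parallels. Near each of them there is a deformation that leaves $\nu_*$ unchanged: move the neurons toward it at unit logarithmic rate and amplify them at rate $k$. This deformation reduces the nearby error at exactly the rate required by (5). Far from these sets $\nu_*$ vanishes, so simply shrinking the neurons reduces the error.

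An ordinary cutoff between the two operations would create errors as large as the loss itself. We instead interpolate slowly across dyadic scales. The surplus gained from shrinking then absorbs the commutator errors.

### 5.2 The loss function

Call a trajectory admissible if it is admissible at all times.

**Theorem 3.** *Let $\xi=\frac12$ in Scenario 1 and $\xi=\frac2{d+3}$ in Scenario 2.*

*(a) Every admissible trajectory on which the loss falls below $L_*$ satisfies, for some $C\in(0,\infty)$,*

$$L(t)\sim Ct^{-\xi},\qquad \|\mathbf W(t)\|^2\sim\frac{4\xi}{(1-\xi)^2}\,C\,t^{1-\xi}.$$

*(b) For each $\varepsilon>0$ there is $\Lambda_0$ with the following property. Take symmetric Gaussian initialization with $\Lambda_0\le\Lambda\le\sqrt N$, where $N\le\infty$ in Scenario 1 and $N=\infty$ in Scenario 2. Then admissible trajectories starting from it exist, and with probability at least $1-\varepsilon$ the loss falls below $L_*$ on all of them. For $N=\infty$ this holds deterministically.*

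Part (a) follows from Theorems 1 and 2. Part (b) is proved in Sections A and D.

In general we do not know whether $C$ depends on the trajectory. In one dimension we can compute it.

**Theorem 4.** *In Scenario 1, let $d=1$ and suppose that all terms are jumps. Write $x=(\cos y,\sin y)$, and let $f$ jump by $\Delta_i$ at the angles $y_i\in[0,\pi)$. Then every trajectory in Theorem 3(a) has*

$$C=\sum_i\sqrt{\frac{\mu(y_i)\,|\Delta_i|^3}{24}} .$$

Thus, in the time variable of (2), the leading term depends on neither the width nor the initialization. The jumps enter with power $3/2$, whereas the linearized coefficient in [1] is quadratic in them. The proof is in Section E.

## 6 Extensions

In this section the network is arbitrary and need not be admissible. The proofs are in Section F.

### 6.1 General boundaries

**Proposition 5.** *Let $f\in L^2(S)$. Suppose that near some point of the affine chart, $f$ has a nonzero jump across a smooth hypersurface and is continuous up to it from both sides. If at least $q$ principal curvatures are nonzero at this point, then every trajectory satisfies*

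$$\limsup_{t\to\infty}t^{\frac2{q+4}}L(t)>0.$$

Theorem 3 attains this limit at both ends of the range, $q=0$ and $q=d-1$. In particular, breaking the symmetry cannot improve either exponent.

### 6.2 Targets generated by a Gaussian process

The second target class of [1] consists of outputs of wide random ReLU networks. On the sphere these are $f(x)=\int_S(u\cdot x)_+\,dB(u)$, with $B$ a white noise.

**Proposition 6.** *For almost every such $f$, every trajectory satisfies $\limsup_{t\to\infty} t^\xi L(t)=\infty$ for all $\xi>\frac6{d+6}$.*

The linearized exponent $\frac3{d+1}$ exceeds $\frac6{d+6}$ for $d\le3$. In our setting it therefore cannot be the long-time MF exponent in these dimensions. The MF experiment of [1] was run at $d=4$, the only dimension in which the two numbers coincide.

### 6.3 Remaining cases

We have no matching upper bound on the loss for Gaussian targets, for general curved boundaries, or for balls in even dimension. For the last of these, $\nu_*$ is no longer concentrated on parallels. Our proof also does not cover light-tailed densities in $\mathbb R^d$ or finite step sizes, and it does not show that small initializations reach the threshold.

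Removing evenness may require a different statement. General ReLU networks on an interval have critical points of arbitrarily small positive loss as the width grows, already for affine targets [16].

---

# Supplementary material

## A Trajectories

**The identities (3).** Along a trajectory, almost every neuron is absolutely continuous in $t$. For each $x$, the derivative of $a(w\cdot x)_+$ is almost everywhere

$$\dot a\,(w\cdot x)_++a\,\mathbf 1_{w\cdot x>0}\,\dot w\cdot x .$$

Integrating over the neurons and against $r\mu$ gives $\dot L=-G^2$. The bound $|\dot R|\le\|\dot{\mathbf W}\|=G$ is immediate.

**Existence.** In (2), replace $r$ by $r\min(1,\sqrt{L(0)/L})$ and form Euler polygons. They preserve every orthogonal symmetry shared by $\mu$, $f$ and the initial distribution, and they preserve antipodal pairs. Each neuron and its velocity are bounded by $Ce^{Ct}$ times its initial norm. Hence the distributions of neuron paths are tight and have uniformly integrable second moments on bounded time intervals.

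Pass to a weak limit as the step tends to zero, and use the path space as the index space. At finite width, take a locally uniform limit instead. The outputs converge uniformly on bounded time intervals. So the $a$-component of the vector field converges locally uniformly, and the $w$-component does so on $\{w\ne0\}$.

Each limiting path is a limit of polygons. It therefore satisfies the equation for $a$, and also the equation for $w$ while $w\ne0$. On the set of times where $w=0$ we have $\dot w=0$ almost everywhere, as (2) requires. The computation above shows that the loss of the limit does not increase, so the truncation is inactive.

## B Derivation of the loss asymptotic from (4) and (5)

We prove Theorem 1. By (3) and (5),

$$\frac d{dt}\log R^2\le\frac{2G^2}{RG}\le-k(1+2KL^\sigma)\frac{\dot L}L .$$

Thus

$$\log(R^2L^k)+\frac{2kK}\sigma L^\sigma$$

is nonincreasing. It is bounded below by (4), so it converges. In particular $R^2\le CL^{-k}$, and (5) gives $-\dot L\ge c'L^{k+2}$. Hence $L\to0$ and $R^2L^k\to\kappa\in(0,\infty)$.

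Now (5) gives $-\dot L\ge\big(\frac4{k^2\kappa}-o(1)\big)L^{k+2}$. Integrating,

$$\limsup_{t\to\infty} tL^{k+1}\le\frac{k^2\kappa}{4(k+1)}.$$

For the reverse inequality, fix $q\in(0,1)$ and define $t_j$ by $L(t_j)=q^j$ for large $j$. By (3) and Cauchy–Schwarz,

$$\big(R(t_{j+1})-R(t_j)\big)^2\le(t_{j+1}-t_j)(1-q)q^j .$$

Since $R(t_j)\sim\sqrt\kappa\,q^{-jk/2}$, summation gives

$$t_j\ge(1-o(1))\,\kappa\,\frac{(q^{-k/2}-1)^2}{(1-q)(q^{-k-1}-1)}\;q^{-j(k+1)}.$$

On $[t_j,t_{j+1}]$ we have $tL^{k+1}\ge t_jq^{(j+1)(k+1)}$. Letting $j\to\infty$ and then $q\to1$ yields $\liminf tL^{k+1}\ge\frac{k^2\kappa}{4(k+1)}$. Both formulas in (6) follow. ∎

## C Derivation of the inequalities (4) and (5)

We prove Theorem 2. We identify $u$ with $-u$. A function of $u$ is *invariant* if it is even (Scenario 1) or depends only on $|u_0|$ (Scenario 2). The potential of an admissible network is invariant. Constants depend only on $d,\mu,f$.

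### C.1 Local form of the target

Extend test functions $\varphi$ homogeneously with degree one. In Scenario 1,

$$\langle\nu_*,\varphi\rangle=2\sum_i\partial_{v_i}\varphi(u_i).$$

So $\nu_*$ has order one at the jumps and order zero at the kinks.

In Scenario 2, the Radon transform of a ball of radius $\varrho$ is a multiple of $\Phi(b)=(\varrho^2-b^2)_+^{(d-1)/2}$. In odd dimension, the Radon inversion formula expresses the indicator of the ball as a multiple of $\int_{S^{d-1}}\Phi^{(d-1)}(e\cdot z)\,de$. Since $\Phi^{(d-1)}=\frac12|\cdot|*\Phi^{(d+1)}$, the ball contributes to $\langle\nu_*,\varphi\rangle$ a nonzero multiple of

$$\int_{S^{d-1}}\big\langle\Phi^{(d+1)}(b),\varphi(-b,e)\big\rangle\,de .$$

On $(-\varrho,\varrho)$, the function $\Phi$ is a polynomial of degree $d-1$ that vanishes to order $\frac{d-1}2$ at the endpoints. Hence $\Phi^{(d+1)}$ is supported at $\pm\varrho$ and has order exactly $k$. The two endpoints contribute equally. The resulting distribution lies in $H^{-s}$ because $s=k+1$. Its transform is thus an $L^2$ function, which the affine chart determines.

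Let $\Sigma=\operatorname{supp}\nu_*$. Around each component of $\Sigma$ choose a coordinate $\omega\in\mathbb R^n$, $|\omega|<4$, that vanishes on the component. In Scenario 1 we take local coordinates, with $n=d$. In Scenario 2 we take the shifted and rescaled latitude, with $n=1$. We choose these charts small and disjoint. In both cases

$$s-\frac n2=k+\frac12.\tag{C.1}$$

In a chart, invariant functions are functions of $\omega$, and their Sobolev norms are equivalent to those of $\mathbb R^n$. In particular, invariant $H^s$ functions are of class $C^{k,1/2}$ there. On invariant functions supported in one chart, $\nu_*$ has one of two forms:

$$\langle\nu_*,\varphi\rangle=c_0\,\partial_{\omega_1}^k(h\varphi)(0)\quad\text{(jump)},\qquad \langle\nu_*,\varphi\rangle=c_0\,\varphi(0)\quad\text{(kink)}.\tag{C.2}$$

Here $c_0\ne0$, and $h$ is smooth and positive with $h(0)=1$. To obtain this form, align $\omega_1$ with the direction of differentiation and choose the Taylor coefficients of $h$ to match the lower-order terms. Kinks occur only in Scenario 1.

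For invariant $F,F'$ supported in a chart, $\langle PF,F'\rangle=\int(\tilde PF)F'\,d\omega$ for a classical pseudodifferential operator $\tilde P$ of order $2s$ on $\mathbb R^n$. In Scenario 1 this is a change of coordinates. In Scenario 2, the symbol of $\tilde P$ is obtained by integrating $e^{-i\tau\omega}P(\chi e^{i\tau\omega})$ over parallels, with $\chi$ a cutoff. This is a classical symbol in $\tau$ because $d\omega\ne0$.

Consequently the kernel of $\tilde P$ is $O(|\omega-\omega'|^{-n-2s})$ off the diagonal. The kernel of $P$ is bounded between sets a fixed distance apart, in particular between different charts.

### C.2 Test functions

Note that $L>0$, since $\nu_*$ is not a measure.

**Lemma 1.** *For admissible networks with small enough $L$, inequality (4) holds. If moreover $RG\le3L$, then*

$$|\partial^\gamma V(0)|\le CL^{k+1-|\gamma|}\quad(|\gamma|\le k)\qquad\text{at each jump},$$

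$$|V(0)|\le CL,\quad|\nabla V(0)|\le CL^{2/3}\qquad\text{at each kink}.$$

*Proof.* Let $\zeta$ be a smooth cutoff supported in the unit ball and equal to one near zero. By (7),

$$\Big|\langle\nu_*,\varphi\rangle-\int\varphi\,d\nu\Big|\le\sqrt{2L}\,\|\varphi\|.\tag{C.3}$$

At a jump take $\varphi=h^{-1}\zeta(\omega/\eta)(\omega_1/\eta)^k$. It is bounded, $\langle\nu_*,\varphi\rangle=c_0k!\,\eta^{-k}$, and $\|\varphi\|\le C\eta^{-k-1/2}$ by (C.1). With $\eta=C_1L$ and $C_1$ large, (C.3) gives

$$m\{|\omega|\le C_1L\}\ge cL^{-k}.$$

This proves (4). At a kink, the function $\zeta(\omega/\eta)$ similarly gives $m\{|\omega|\le C_1L^{1/3}\}\ge c$.

Assume now $RG\le3L$. By (8),

$$\int(|V|+|\nabla_SV|)\,dm\le CL.\tag{C.4}$$

*Scenario 1.* By (C.4) and the mass bounds, within distance $CL$ of each jump there is a point where $|V|+|\nabla V|\le CL^2$. Within distance $CL^{1/3}$ of each kink there is a point where $|V|+|\nabla V|\le CL$. The claims follow from $\|V\|_{C^{1,1/2}}\le C\sqrt L$.

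*Scenario 2.* Put $b_l=(hV)^{(l)}(0)\eta^l/l!$ for $0\le l\le k$. We may assume that the vector $b$ is nonzero. Take

$$\varphi=V\,\zeta(\omega/\eta)\sum_{l=0}^k\frac{b_l}{|b|}(\omega/\eta)^{k-l}.$$

Then $\langle\nu_*,\varphi\rangle=c_0k!\,\eta^{-k}|b|$, and $|\int\varphi\,d\nu|\le CL$ by (C.4). Taylor's formula gives

$$|V^{(l)}|\le C\eta^{-l}\big(|b|+\eta^{k+1/2}\sqrt L\big)\qquad(|\omega|\le\eta,\ l\le k).$$

As $s=k+1$, the Leibniz rule yields $\|\varphi\|\le C(\sqrt L+\eta^{-k-1/2}|b|)$. So (C.3) becomes

$$\eta^{-k}|b|\le CL+C\sqrt{L/\eta}\;\eta^{-k}|b|.$$

Choosing $\eta$ to be a large constant times $L$ gives $|b|\le CL^{k+1}$, which implies the claim. ∎

### C.3 Dyadic decomposition

For an integer $J\geq 2$, take the standard smooth invariant partition of unity $1=\sum_{j=0}^J\psi_j$ with the following supports:

- $\psi_0$ vanishes on the sets $|\omega|\le\frac12$;
- $\psi_j$ is supported in the sets $2^{-j-1}\le|\omega|\le2^{-j+1}$ for $0<j<J$;
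- $\psi_J$ is supported in the sets $|\omega|\le2^{-J+1}$.

No constant below depends on $J$.

Call $\chi$ *$j$-adapted* if $|\partial^\gamma\chi|\le C_\gamma2^{j|\gamma|}$ for all $\gamma$. Let $F$ be invariant and supported where $|\omega|\le C2^{-j}$; for bounded $j$ no support condition is needed. Rescaling and the Poincaré inequality give, for invariant $j$-adapted $\chi$ and $q\in\{s-1,s\}$,

$$\|\chi F\|_{H^q}\le C\|F\|_{H^q},\qquad\|F\|_{H^{s-1}}\le C2^{-j}\|F\|,\qquad\|F\|_{L^1}\le C2^{-j(q+n/2)}\|F\|_{H^q}.\tag{C.5}$$

Define

$$\mathcal J(F)^2=\sum_{\text{charts}}\ \sum_{|\gamma|\le k}2^{J(2k+1-2|\gamma|)}\,|\partial^\gamma F(0)|^2.$$

**Lemma 2.** *For invariant $F\in H^s$, we have $\sum_j\|\psi_jF\|^2\le C(\|F\|^2+\mathcal J(F)^2)$.*

*Proof.* The term $j=0$ is at most $C\|F\|^2$. For $j\ge1$, work in one chart and let $A_j$ be a slightly enlarged annulus, or ball if $j=J$, containing $\operatorname{supp}\psi_j$. By rescaling,

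$$\|\psi_jF\|^2\le C\big([F]_{s,A_j}^2+2^{2js}\|F\|_{L^2(A_j)}^2\big),$$

where $[\,\cdot\,]_{s,A_j}$ is the top-order Sobolev–Slobodeckij seminorm. The sets $A_j$ have bounded overlap. So the first terms sum to at most $C\|F\|^2$, and the second to at most $C\int_{|\omega|<2}(|\omega|+2^{-J})^{-2s}F^2\,d\omega$.

Let $\Pi$ be the Taylor polynomial of $F$ of degree $k$ at zero. Since $s-n/2\in(k,k+1)$, the Hardy–Rellich inequality [17] states that

$$\int_{|\omega|<2}|\omega|^{-2s}(F-\Pi)^2\,d\omega\le C\|F\|_{H^s}^2 .$$

By (C.1), the contribution of $\Pi$ is at most $C\mathcal J(F)^2$. ∎

### C.4 The descent direction

Fix a real first-order operator $\mathcal D=\alpha_0+\beta_0\cdot\nabla$ with smooth invariant coefficients such that, on $|\omega|\le2$,

$$\mathcal D\varphi=h^{-1}(k-\omega\cdot\nabla_\omega)(h\varphi)\quad\text{(jump)},\qquad\mathcal D\varphi=-\tfrac13\,\omega\cdot\nabla_\omega\varphi\quad\text{(kink)}.$$

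By (C.2), its transpose annihilates the target: $\mathcal D^t\nu_*=0$. Put $Q=-\frac12(P\mathcal D+\mathcal D^tP+P)$. This is a symmetric operator of order $2s$, and for smooth $F$,

$$-\langle PF,\mathcal DF\rangle=\tfrac12\|F\|^2+\langle QF,F\rangle.\tag{C.6}$$

Let $\mathsf p$ be the principal symbol of $\tilde P$. At $\omega=0$, the commutator $[\tilde P,\omega\cdot\nabla]$ has principal symbol $2s\,\mathsf p$. Hence the principal symbol of $\tilde P\mathcal D+\mathcal D^t\tilde P$ at $\omega=0$ is $(2k+n-2s)\mathsf p$ at a jump and $\frac13(n-2s)\mathsf p$ at a kink. By (C.1), both equal $-\mathsf p$.

So the principal symbol of $Q$ in the coordinate $\omega$ vanishes at $\omega=0$. In each chart we can write $Q=\sum_l\omega_lQ_l+Q_0$, with $Q_l$ of order $2s$ and $Q_0$ of order $2s-1$. Suppose that invariant $F,F'$ are supported in $\operatorname{supp}\psi_i$ and $\operatorname{supp}\psi_j$, with $j\ge\max(i,1)$. Then

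$$|\langle QF,F'\rangle|\le C\|F\|\Big(\sum_l\|\omega_lF'\|+\|F'\|_{H^{s-1}}\Big),$$

where the part of $F$ outside the chart contributes only through a smooth kernel. By (C.5) and the symmetry of $Q$, for all $i,j$,

$$|\langle QF,F'\rangle|\le C2^{-\max(i,j)}\|F\|\,\|F'\|.\tag{C.7}$$

Take $0<\theta\le\frac14$ and integers $1\le j_0<J$, and let $\delta=2^{-j_0}$. Define

$$\ell=\sum_j(j-j_0)_+\psi_j,\qquad g=2^{-\theta\ell},\qquad g_j=2^{-\theta(j-j_0)_+}.$$

Then $g=1$ outside the sets $|\omega|\le\delta$, and $g=g_J$ near $\Sigma$. On the supports of the $\psi_l$ with $|l-j|\le3$, the function $(g/g_j-1)/\theta$ is $j$-adapted, uniformly in $\theta,j_0,J$. The descent direction is given by the operator

$$\mathcal A=(1-g^2)\mathcal D-\tfrac34g^2=\alpha+\beta\cdot\nabla .$$

**Lemma 3.** *One can fix $\theta$ and $j_0$ so that for all $J>j_0$ we have $\alpha^2+4|\beta|^2\le k^2$, and for all smooth invariant $V$,*

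$$-\langle PV,\mathcal AV\rangle\ge\tfrac12\|V\|^2-Cg_J^2\,\mathcal J(V)^2.\tag{C.8}$$

*Proof.* Constants in this proof do not depend on $\theta$ or $j_0$.

*The coefficients.* Where $g=1$ we have $\alpha=-\frac34$ and $\beta=0$. For $|\omega|\le\delta$ we have $\ell\le\log_2(2\delta/|\omega|)$, hence $g^2\ge|\omega|/(2\delta)$. Since $k\ge1$,

$$\sqrt{\alpha^2+4|\beta|^2}\le(1-g^2)(k+C|\omega|)+\tfrac34g^2\le k+C|\omega|-\frac{|\omega|}{8\delta}.$$

This is at most $k$ when $\delta$ is small.

*The main term.* Put $F=gV$, $F_j=\psi_jF$, $e_j=\|F_j\|$ and $\mathcal B=\mathcal D+\frac34$, so that $\mathcal A=\mathcal D-g^2\mathcal B$. Applying (C.6) to $V$ and to $F$ gives

$$-\langle PV,\mathcal AV\rangle=\tfrac12\|V\|^2+\tfrac14\|F\|^2+E_1+E_2,\tag{C.9}$$

where

$$E_1=\langle Q(V-F),V+F\rangle,\qquad E_2=\langle PV,g^2\mathcal BV\rangle-\langle PF,\mathcal BF\rangle .$$

*The error $E_1$.* We have $\psi_j(V\pm F)=(g^{-1}\pm1)F_j$, which has norm at most $C2^{\theta j}e_j$. Also $\psi_j(V-F)=0$ for $j<j_0$. By (C.7) and $\theta\le\frac14$,

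$$|E_1|\le C\sum_{i\ge j_0}2^{-i/4}e_i\sum_{j\ge0}2^{-j/4}e_j\le C\delta^{1/4}\sum_je_j^2 .$$

*The error $E_2$.* We have $g\mathcal Bg^{-1}=\mathcal B+\theta b$, where $b=(\ln2)\,\beta_0\cdot\nabla\ell$. Since $\beta_0$ vanishes on $\Sigma$, both $b$ and $2^j\beta_0$ are $j$-adapted near $\operatorname{supp}\psi_j$. Set $Y_j=(\mathcal B+\theta b)F_j$. By (C.5),

$$\|Y_j\|_{H^{s-1}}\le C2^{-j}e_j,\qquad\|F_j\|_{L^1}+\|Y_j\|_{L^1}\le C2^{-j(s+n/2)}e_j.\tag{C.10}$$

Now $E_2=\sum_{i,j}E_{ij}$, where

$$E_{ij}=\langle(gPg^{-1}-P)F_i,Y_j\rangle+\theta\langle PF_i,bF_j\rangle .$$

We claim that

$$|E_{ij}|\le C\theta\,2^{-|i-j|}e_ie_j.\tag{C.11}$$

Suppose first that $|i-j|\ge3$. The supports are at distance at least $c2^{-\min(i,j)}$, so the kernel between them is $O(2^{(n+2s)\min(i,j)})$. For points $u,u'$ in the two supports, $|g(u)/g(u')-1|\le C\theta2^{|i-j|}$. The $L^1$ bounds in (C.10) give

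$$|E_{ij}|\le C\theta\,2^{-(s+n/2-1)|i-j|}e_ie_j .$$

This implies (C.11), because $s+n/2\ge\frac52$.

Suppose next that $|i-j|\le2$. The second term of $E_{ij}$ is at most $C\theta e_ie_j$ by (C.5). The function

$$\chi=\theta^{-1}(g/g_j-1)\sum_{|l-j|\le3}\psi_l$$

is $j$-adapted, and $g=g_j(1+\theta\chi)$ on both supports. So the first term equals $\theta\langle[\chi,P]X,Y_j\rangle$, where $X=g_jF_i/g$ satisfies $\|X\|\le Ce_i$. It remains to show that

$$|\langle[\chi,P]X,Y_j\rangle|\le C2^j\|X\|\,\|Y_j\|_{H^{s-1}}.\tag{C.12}$$

For bounded $j$ this holds because $[\chi,P]$ has order $2s-1$. For large $j$, the terms between different charts have bounded kernels and are covered by (C.5). Within one chart, rescale $\omega=2^{-j}z$. If $\tilde p$ is the full symbol of $\tilde P$, the normalized rescaled operator has symbol $2^{-2sj}\tilde p(2^{-j}z,2^j\tau)$. Split it with a fixed smooth frequency cutoff.

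- The part on $|\tau|\ge1$ is bounded in the symbol class $S^{2s}_{1,0}$ uniformly in $j$. Its commutator with the rescaled $\chi$ is therefore uniformly bounded from $H^s$ to $H^{1-s}$.
- The part on $|\tau|\le2$ has a uniformly bounded kernel, and the rescaled functions are supported in a fixed ball.

Scaling back produces the factor $2^{j(2s-n)}\,2^{-j(s-n/2)}\,2^{-j(s-1-n/2)}=2^j$. This proves (C.12), and (C.11) follows from (C.10).

*Conclusion.* Summing (C.11) gives $|E_2|\le C\theta\sum e_j^2$. Since $\mathcal J(F)=g_J\mathcal J(V)$, Lemma 2 yields

$$|E_1|+|E_2|\le C(\theta+\delta^{1/4})\big(\|F\|^2+g_J^2\mathcal J(V)^2\big).$$

Fix $\theta$ and $\delta$ so that $C(\theta+\delta^{1/4})\le\frac14$. Then (C.9) gives (C.8). ∎

### C.5 End of the proof

Inequality (4) is contained in Lemma 1. Inequality (5) is trivial if $RG>3L$, so assume $RG\le3L$. Choose $J$ with $L^{1/3}\le2^{-J}<2L^{1/3}$. For small $L$ we have $J>j_0$, and Lemma 1 gives

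$$\mathcal J(V)^2\le CL,\qquad|\langle\nu_*,V\rangle|\le CL .$$

Moreover $g_J^2\le CL^{\sigma}$, with $\sigma=2\theta/3$.

The potential $V$ need not be smooth, so we first extend (C.8) to it. Since $g=g_J$ near $\Sigma$,

$$\mathcal A^t\nu_*=-\tfrac34g_J^2\nu_* .$$

Also $\mathcal A^t\nu\in H^{-s}$, because $H^s\subset C^1$. Thus both $\rho$ and $\mathcal A^t\rho$ belong to $H^{-s}$.

Let $\rho_l=e^{\Delta/l}\rho$. These functions are smooth and invariant. By Friedrichs' commutator lemma, $\rho_l\to\rho$ and $\mathcal A^t\rho_l\to\mathcal A^t\rho$ in $H^{-s}$. Applying (C.8) to $P^{-1}\rho_l$ and passing to the limit, we obtain

$$-\langle\mathcal A^t\rho,V\rangle\ge L-Cg_J^2\mathcal J(V)^2 .$$

Finally, by (8) and the bound on the coefficients of $\mathcal A$,

$$\frac k2RG\ge\int\mathcal AV\,d\nu=-\langle\mathcal A^t\rho,V\rangle-\tfrac34g_J^2\langle\nu_*,V\rangle\ge(1-KL^\sigma)L .$$

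This is (5). Decrease $L_*$ so that $KL_*^\sigma\le\frac12$. ∎

## D Reaching the threshold

We prove Theorem 3(b). Existence was shown in Section A. Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and define $\eta$ by $8\eta^2=L_*$.

**A nearby network with small loss.** Since $\Lambda^2\le N$, the initial output satisfies $\mathbb E\|\tilde f\|_{H^1}^2\le C$. So with probability at least $1-\varepsilon/3$, the initial residual lies in a fixed compact set of even functions in $L^2(\mu)$.

By Section 4.2, the functions $\mathbb E[\varphi(w)(w\cdot x)_+]$, with $w$ standard Gaussian and $\varphi$ bounded and even, are dense among even functions. Choose finitely many of them forming an $\eta$-net of the compact set. If $\Lambda_0$, and hence $N$, is large, then with probability at least $1-\varepsilon/3$ all their empirical versions are within $\eta$ of them.

For one of these $\varphi$, the network $\bar{\mathbf W}=(\bar a,\bar w)=\big(a(0)+\varphi(w(0))/\Lambda,\ w(0)\big)$ therefore has an output $\bar f$ with

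$$\|\bar f-f\|_\mu\le2\eta,\qquad\|\bar{\mathbf W}-\mathbf W(0)\|^2\le B/\Lambda,\qquad\int\frac{|\bar a|^3}{|\bar w|}\,dp\le B\Lambda .$$

Here $B$ is independent of $N$ and $\Lambda$. The last bound holds with probability at least $1-\varepsilon/3$ by Markov's inequality, because $|\bar a|\le|a(0)|+1$ for large $\Lambda$ and $\mathbb E|w|^{-1}<\infty$. For $N=\infty$ all three bounds are deterministic.

**The trajectory approaches it.** Put $y=w\cdot x$ and $\bar y=\bar w\cdot x$. By (2),

$$\frac d{dt}\frac12\|\mathbf W-\bar{\mathbf W}\|^2=\int_Sr\,(\tilde f-\bar f+\mathcal E)\,\mu\,dx,$$

where

$$\mathcal E=\int\Big[\mathbf 1_{y>0}(a-\bar a)(y-\bar y)+\bar a\bar y\,(\mathbf 1_{\bar y>0}-\mathbf 1_{y>0})\Big]dp .$$

The two indicators differ only where $|\bar y|\le|w-\bar w|$. This set has measure at most $C\min(1,|w-\bar w|/|\bar w|)$. So the second summand has norm at most $C|\bar a||\bar w|^{-1/3}|w-\bar w|^{4/3}$. By Hölder's inequality,

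$$\|\mathcal E\|_\mu\le C\|\mathbf W-\bar{\mathbf W}\|^2+C(B\Lambda)^{1/3}\|\mathbf W-\bar{\mathbf W}\|^{4/3}.$$

As long as $\|\mathbf W-\bar{\mathbf W}\|^2\le2B/\Lambda$, this is $O(\Lambda^{-1/3})$, and hence at most $\eta$ for large $\Lambda_0$. The derivative above is then at most $-\|r\|_\mu(\|r\|_\mu-3\eta)$.

If $\|r\|_\mu\ge4\eta$ held at all times, the squared distance would stay below $2B/\Lambda$ and decrease at a fixed positive rate forever. This is impossible, so at some time $L<8\eta^2=L_*$. ∎

## E Calculation of the coefficient for $d=1$

We prove Theorem 4. Label each neuron by the angle $y\in\mathbb R/\pi\mathbb Z$ at which $w\cdot x$ vanishes. Then $T$ has kernel $\frac12|\sin(y-y')|$, and

$$\tilde f''+\tilde f=\nu,\qquad V''+V=2\mu r,\qquad L=\int_0^\pi r^2\mu\,dy .$$

**A sequence of almost radial times.** By (3),

$$\frac d{dt}\log R=\frac{\dot R}G\cdot\frac L{RG}\cdot\frac d{dt}(-\log L).$$

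The first factor is at most $1$, and the second is at most $\frac12+o(1)$ by (5). On the other hand, $\log R=-\frac12\log L+O(1)$. So there are times $t_l\to\infty$ at which $\dot R/G\to1$ and $RG/L\to2$.

Put $\lambda=2L/R^2$. The ratio $\dot R/G$ is the cosine of the angle between $\mathbf W$ and $\dot{\mathbf W}$. Hence, along this sequence,

$$\|\dot{\mathbf W}-\lambda\mathbf W\|=o(\lambda R),\qquad\lambda/L^2\to\lambda_0:=2/\kappa.\tag{E.1}$$

The $a$-component and the radial $w$-component of $\dot{\mathbf W}-\lambda\mathbf W$ are $|w|V(u)-\lambda a$ and $aV(u)-\lambda|w|$. Multiplying the first by $\operatorname{sign}a$ and adding the second gives $(|a|+|w|)(V\operatorname{sign}a-\lambda)$. The tangential component is $aV'$. Thus (E.1) and Cauchy–Schwarz give

$$\int\big(\,\big||V|-\lambda\big|+|V'|\,\big)\,dm=o(L).\tag{E.2}$$

Also $2\int_S r\tilde f\mu=\langle\mathbf W,\dot{\mathbf W}\rangle=(2+o(1))L$. Since $f=r+\tilde f$,

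$$\langle\nu_*,V\rangle=\int_S rf\mu\,dx=(3+o(1))L.\tag{E.3}$$

**Rescaling at a jump.** At time $t_l$ set

$$F_l(z)=\tilde f(y_i+Lz),\qquad v_l(z)=L^{-2}V(y_i+Lz).$$

The measure $m$ has mass $O(1/L)$, so the $F_l$ are uniformly Lipschitz. The rescaled residuals are bounded in $L^2$ over a period, so the $F_l$ are locally bounded. By Lemma 1, $v_l(0)$ and $v_l'(0)$ are bounded.

Along a subsequence, $F_l\to F$ locally uniformly and $v_l\to v$ in $C^1_{\rm loc}$. The limiting residual $e$ is a step function with jump $\Delta_i$ at zero, minus $F$. With $\mu_i=\mu(y_i)$, it satisfies

$$e\in L^2(\mathbb R),\qquad v''=2\mu_ie .$$

The measure $F_l''+L^2F_l$ is $L$ times the image of $\nu$ under the rescaling. Therefore (E.2) implies

$$\operatorname{supp}F''\subset Z:=\{z:\ |v(z)|=\lambda_0,\ v'(z)=0\}.$$

**The limit is a symmetric ramp.** Suppose that $z_0>0$ lies in $\operatorname{supp}F''$ and $e(z_0)\ne0$. Then $v''(z_0)\ne0$, so $z_0$ is isolated in $Z$. As $e\in L^2$, there is a next point $z_1$ of $\operatorname{supp}F''$.

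On $[z_0,z_1]$ the function $e$ is affine, and its integral vanishes because $v'(z_0)=v'(z_1)=0$. Hence $e(z_1)=-e(z_0)$ and

$$2\lambda_0=|v(z_1)-v(z_0)|=\tfrac13\mu_i|e(z_0)|(z_1-z_0)^2 .$$

Repeating the argument produces a periodic zigzag, which contradicts $e\in L^2$. The same holds for $z_0<0$. So $e$ vanishes on $\operatorname{supp}F''\setminus\{0\}$.

It follows that there are $H_\pm\ge0$ such that $e$ is affine on $(-H_-,0)$ and on $(0,H_+)$, and vanishes outside $[-H_-,H_+]$. Each nonzero endpoint belongs to $Z$.

If $v'(0)=0$, each affine piece would have zero integral and vanish at its outer endpoint. Then $e\equiv0$, contradicting the jump at zero. So $0\notin Z$, and $e$ has the same slope on both sides of zero. Since $e\not\equiv0$, both $H_\pm$ are positive. Finally, $\int e=0$ gives $H_+=H_-=:H_i$.

We conclude that

$$v'(z)=-\frac{\mu_i\Delta_i}{2H_i}(H_i-|z|)^2\qquad(|z|\le H_i).$$

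The condition $|v(H_i)-v(-H_i)|=2\lambda_0$ now gives $H_i^2=12/(\kappa\mu_i|\Delta_i|)$.

**The constant.** Pass to a subsequence common to all jumps. Since $V(y_i)=O(L^2)$,

$$\langle\nu_*,V\rangle=-\sum_i\Delta_iV'(y_i)+O(L^2)=L\Big(\sum_i\tfrac12\mu_i\Delta_i^2H_i+o(1)\Big).$$

Comparison with (E.3) gives $\sqrt\kappa=\sum_i\sqrt{\mu_i|\Delta_i|^3/3}$. By (6), $C=\sqrt{\kappa/8}$. ∎

## F Extensions

We first record the norm growth argument of [6] in the form we need. If (4) holds for small $L$ with some $k>0$, then no trajectory has $L=o(t^{-1/(k+1)})$. Indeed, (3) gives $R(t')-R(t)\le\sqrt{tL(t)}$ for $t\le t'\le2t$. Summing over dyadic times, such a trajectory would have $R^2=o(t^{k/(k+1)})$, and hence $R^2L^k\to0$.

### F.1 General boundaries

After a rotation, write the hypersurface locally as $z_d=\phi(z')$. Let $\zeta\ge0$ be a smooth bump of small support. Choose $\psi\in C_c^\infty(\mathbb R)$ whose first $d+2$ moments vanish and with $\int_0^\infty\psi\ne0$. Put

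$$\varphi(z)=\zeta(z')\,\psi\big((z_d-\phi(z'))/\eta\big).$$

For small $\eta$ we have $|\int\varphi f\,dz|\ge c\eta$ and $\|\varphi\|_{L^2}\le C\sqrt\eta$.

By Littman's theorem [18], a smooth compactly supported measure on a hypersurface with $q$ nonvanishing principal curvatures has Fourier transform $O(|\tau|^{-q/2})$. Hence, uniformly over unit vectors $e$,

$$|\hat\varphi(\tau e)|\le C\eta\,|\hat\psi(\eta\tau e_d)|\,|\tau|^{-q/2}.$$

Since $\varphi$ is orthogonal to affine functions, the Fourier slice theorem gives

$$\Big|\int\varphi(z)(e\cdot z-b)_+\,dz\Big|\le\int|\hat\varphi(\tau e)|\,\tau^{-2}\,d\tau\le C\eta^{2+q/2}.$$

Pairing $f=r+\tilde f$ with $\varphi$, we get $c\eta\le C\sqrt{L\eta}+CR^2\eta^{2+q/2}$. Taking $\eta$ to be a large constant times $L$ proves (4) with $k=1+q/2$. Proposition 5 follows. ∎

### F.2 Gaussian targets

For dyadic $M$, let $B_M$ be the projection of $B$ onto the even harmonics of degree in $[M,2M]$. This space has dimension of order $M^d$, and each $B_M(u)$ is Gaussian with variance of order $M^d$.

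Gaussian moment bounds, the Nikolskii inequality $\|B_M\|_\infty\le CM^{d/q}\|B_M\|_{L^q}$ and the Borel–Cantelli lemma give the following. Almost surely, for every $\varepsilon>0$ and all large $M$,

$$\|B_M\|_{L^2}^2\asymp M^d,\qquad\|B_M\|_\infty\le M^{d/2+\varepsilon}.$$

Pair $f=r+\tilde f$ with $T^{-1}B_M$, whose $L^2$ norm is $O(M^{d+3/2})$. This gives

$$cM^d\le C\sqrt L\,M^{d+3/2}+R^2M^{d/2+\varepsilon}.$$

Choose $M$ of order $L^{-1/3}$, with a small enough constant. Then (4) holds with $k=\frac d6-\frac\varepsilon3$ for every small $\varepsilon>0$. Since $1/(1+d/6)=6/(d+6)$, Proposition 6 follows. ∎
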